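# An Elementary Proof of the Random Subnetwork Guarantee for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The FLARE estimator of Gupta et al. (2026) measures the epistemic uncertainty of a diffusion model from a uniformly random set of $m$ parameters. Its main guarantee, a relative trace error of order $m^{-1/2}$, is derived from an imported least-squares theorem that rests on matrix concentration. We give a short, self-contained proof from the spectral theorem and Markov's inequality. The proof tracks the total amount by which the sampled eigenvalues fall short of a threshold, and shows that its expectation obeys the Pascal recursion of a coin-tossing process. Sampling without replacement is handled directly, and no logarithmic factor is lost. We also show that the printed bound fails for small alignment constants and for large errors. The version we prove covers both regimes sharply.

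## 1 Introduction

Laplace approximations turn the curvature of a training loss into an estimate of parameter uncertainty. For large networks, the curvature matrix is usually restricted to a subnetwork. Gupta et al. (2026) choose this subnetwork uniformly at random, and their Theorem 1 bounds the resulting error in the epistemic covariance of a denoising step.

Their argument rewrites the covariance in terms of a least-squares solution and then imports a sketch-and-solve theorem. That theorem is assembled from a subspace embedding bound (Meyer, 2023) and a perturbation lemma (Drineas and Mahoney, 2018). Almost all of the difficulty lies in the first ingredient, which shows that randomly chosen rows of an orthonormal matrix leave no direction uncovered.

In this work, we prove the needed part of that ingredient directly. We reveal the rows one at a time and measure the *deficit* of their Gram matrix, meaning the total shortfall of its eigenvalues below a level $s$. One orthogonal splitting shows how much a new row lowers the deficit. After averaging, only a scalar recursion remains.

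**Contributions.**

- **An elementary proof.** We prove the guarantee with explicit constants (Theorem 1). We use no matrix exponential, no Lieb or Golden–Thompson inequality, no symmetrization, and no reduction to independent sampling. Appendix A contains the entire proof.
- **The correct range of the statement.** We recover the printed rate in the small-error regime of the original proof (Corollary 1). Explicit examples show that each difference between our statement and the printed one is necessary (Section 5).

### 1.1 Preliminaries on Random Subnetworks

Consider a denoiser with $p$ parameters and $d$ outputs. Let $J_{\rm pop}\in\mathbb R^{nd\times p}$ stack its parameter Jacobians at $n$ training points, and let $J_t\in\mathbb R^{d\times p}$ be its Jacobian at reverse step $t$. We treat these as arbitrary fixed matrices and write
$$A=J_{\rm pop}^\top,\qquad B=J_t^\top .$$

A random subnetwork is a uniformly random set $S\subseteq\{1,\dots,p\}$ of size $m$. For a matrix with $p$ rows, a tilde denotes its restriction to the rows in $S$. The full and subnetwork covariances are
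$$V=B^\top(AA^\top)^+B,\qquad \tilde V=\tilde B^\top(\tilde A\tilde A^\top)^+\tilde B ,$$
where $(\cdot)^+$ is the Moore–Penrose pseudoinverse.

We write $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $\preceq$ for the semidefinite order. For a real number, $x_+=\max(x,0)$. For a symmetric matrix, the positive part is taken eigenvalue by eigenvalue. Logarithms are natural.

### 1.2 Formalizing the Approximation Problem

Let $k\ge1$ be the rank of $A$, with nonzero singular values $\sigma_1\ge\dots\ge\sigma_k$. Factor $A=UW$, where $U\in\mathbb R^{p\times k}$ has orthonormal columns and $W$ has full row rank. Let $u_i^\top$ be the rows of $U$, and put $P=UU^\top$. The guarantee involves three parameters.

- **Conditioning:** $\kappa=\sigma_1/\sigma_k$.
- **Coherence:** $\mu=\max_i\|u_i\|^2\in[k/p,1]$.
- **Alignment:** a number $\gamma>0$ such that $\|PB\|_{\rm F}^2\ge\gamma\|(I-P)B\|_{\rm F}^2$.

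Theorem 1 of Gupta et al. asserts, for $A$ of full column rank, that with probability at least $1-\delta$,
$$|\operatorname{tr}(V-\tilde V)|\le\tilde{\mathcal O}\!\left(\kappa\sqrt{\frac{p\gamma\mu}{m\delta}}\right)\operatorname{tr}V. \tag{1}$$

Two conventions accompany this statement. Their text calls $\gamma$ a constant, and their proof assumes that the relative error bound is small. Without these conventions (1) is false, as Section 5 shows. We therefore prove a bound that is explicit in all parameters, and deduce (1) from it under the same conventions.

## 2 Related Work

Subnetwork Laplace approximations were developed by Daxberger et al. (2021). Raha et al. (2026) study the choice of subnetwork under a positive prior precision. The guarantee considered here concerns uniform sampling and pseudoinverses, which makes it a statement about sketched least squares.

The standard analysis of sketched least squares is due to Drineas et al. (2011, Lemmas 1 and 2). It requires a lower bound on the smallest singular value of $\tilde U$, and near-orthogonality of $\tilde U$ to the sampled residual. The second requirement is a variance computation in the style of Drineas et al. (2006). We keep this outline and reprove the few lines we need. The error identity for rank-deficient matrices also appears in Epperly and Webber (2026, Lemma 5.1).

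The singular value bound is the hard requirement, and the closest earlier result is Tropp (2011, Lemma 3.4). It follows from a matrix Chernoff inequality, in the line of Ahlswede and Winter (2002), and a comparison theorem for sampling without replacement (Gross and Nesme, 2010). Other routes to matrix concentration use exchangeable pairs (Mackey et al., 2014) or symmetrization and trace moments (Tropp, 2016). Our Lemma 2 is a known bound with weaker constants. What we contribute is its proof.

That proof borrows three ideas. Following a spectral potential through rank-one updates is the method of Batson et al. (2012), applied to random vectors by Srivastava and Vershynin (2013). The splitting step in Lemma 1 is the rank-one case of an argument of Nussbaum and Szkoła (2009, inequality (10)) from quantum hypothesis testing. Comparing positive-part moments with those of a binomial variable is a classical scalar technique (Bentkus, 2004). We are not aware of an earlier use of the resulting recursion for eigenvalues.

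## 3 Method

This section describes the mechanism behind the singular value bound. Formal statements follow in Section 4.

### 3.1 The Spectral Deficit

For a symmetric $k\times k$ matrix $G$ and a level $s\in\mathbb R$, define
$$D_s(G)=(sI-G)_+,\qquad \Phi_s(G)=\operatorname{tr}D_s(G)=\sum_{a=1}^k\big(s-\lambda_a(G)\big)_+ .$$
If $\Phi_s(G)<1$, then every eigenvalue of $G$ exceeds $s-1$. It is therefore enough to make the expected deficit small. Adding a vector $w$ of length at most one has the following effect.

> **One-step decrease.**
> $$\Phi_s(G+ww^\top)\le\Phi_s(G)-\tfrac12\,w^\top\big(D_s(G)-D_{s-1}(G)\big)w. \tag{2}$$

### 3.2 Propagation through the Sampling Steps

Put $w_i=u_i/\sqrt\mu$, so that $\|w_i\|\le1$ and $\sum_iw_iw_i^\top=I/\mu$. Draw the elements of $S$ one at a time without replacement. Let $G_j$ be the sum of $w_iw_i^\top$ over the first $j$ draws, and set
$$f_j(s)=\mathbb E\,\Phi_s(G_j),\qquad q=\frac1{4p\mu}\le\frac14 .$$
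For $s\le1/(2\mu)$, a direction that still has a deficit keeps at least half of its mass among the undrawn rows. Averaging (2) over those rows gives a closed recursion.

> **Multi-step recursion.**
> $$f_{j+1}(s)\le(1-q)\,f_j(s)+q\,f_j(s-1). \tag{3}$$

With equality, this is the recursion for $k\,\mathbb E(s-\mathrm{Bin}(j,q))_+$. The expected deficit is thus no larger than that of $k$ counters, each advancing by one with probability $q$ per draw.

### 3.3 Relation to the Matrix Chernoff Argument

The proof in Tropp (2011) passes to the trace exponential, replaces the sample by independent draws, bounds a matrix moment generating function, and separates the summands using Lieb's concavity theorem. The Golden–Thompson inequality can also perform the last step. The exchangeable-pairs method avoids both results, but needs a mean value trace inequality and a differential inequality for the trace exponential.

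Here, noncommutativity is handled in (2) by the inequality $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$. Dependence between draws costs a factor of two in $q$. We obtain only the lower tail, and only up to constants, but the subnetwork guarantee needs nothing more.

## 4 Theory

We first state the two facts about the deficit, and then the guarantee. Their proofs are in Appendix A.

### 4.1 Deficit and Smallest Eigenvalue

**Lemma 1.** *Inequality (2) holds for every symmetric $G$, every $s\in\mathbb R$, and every $w$ with $\|w\|\le1$.*

**Lemma 2.** *If $r:=m/(16p\mu)\ge1/7$, then*
$$\Pr\Big[\lambda_{\min}(\tilde U^\top\tilde U)\le\frac m{16p}\Big]\le ke^{-r}.$$

### 4.2 Randomized Estimator

Lemma 2 and one variance computation give the main result. It does not require $A$ to have full rank.

> **Theorem 1.** *In the setting of Section 1.2, let $\delta\in(0,1)$ and $m\ge16p\mu\log(2k/\delta)$. Put*
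> $$\varepsilon=23\,\kappa\sqrt{\frac{p\mu}{\gamma m\delta}} .$$
> *Then, with probability at least $1-\delta$,*
> $$|\operatorname{tr}(V-\tilde V)|\le\|V-\tilde V\|_*\le(2\varepsilon+\varepsilon^2)\operatorname{tr}V.$$

When the error bound is small, the condition on $m$ holds automatically and the result takes the form (1).

**Corollary 1.** *Let $\delta\in(0,1)$, $\Gamma=\max(\gamma,1/\gamma)$, and $\eta=\kappa\sqrt{p\Gamma\mu/(m\delta)}$. If $23\,\eta\sqrt{\log(2ek)}\le1$, then with probability at least $1-\delta$,*
$$|\operatorname{tr}(V-\tilde V)|\le69\,\eta\operatorname{tr}V .$$

For $\gamma\ge1$, this is (1) with an absolute constant. For a constant $\gamma<1$, it is (1) with implied constant $69/\gamma$.

## 5 Examples

One family of instances shows that Theorem 1 has the right dependence on $\kappa$, $\gamma$, and $m$. The construction is in Appendix B.

**Proposition 1.** *For every integer $N\ge2$, every $\kappa\ge1$, and every $\gamma>0$, there is a full-rank instance with $p=2N$, $m=N$, $k=2$, $\mu=1/N$, condition number $\kappa$, and equality in the alignment condition, such that with probability greater than $1/4$,*
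$$\operatorname{tr}(\tilde V-V)\ge\big(h+\tfrac12h^2\big)\operatorname{tr}V,\qquad h=\frac{\kappa}{\sqrt{2\gamma N}}.$$

Take $\delta=1/4$ and $N\ge89$. Theorem 1 then applies with $\varepsilon=92h$, so both of its terms are attained up to constants. The rate printed in (1) equals $4\gamma h$.

**Small alignment.** For $\kappa=1$ and $\gamma=N^{-1/2}$, the relative error is at least of order $N^{-1/4}$, whereas (1) would give $\tilde{\mathcal O}(N^{-3/4})$. A bound that is uniform in $\gamma$ must therefore have $\gamma$ in the denominator. This agrees with Drineas et al. (2011, Lemma 2).

**Large error.** For $\gamma=1$ and $\kappa=N$, the relative error is at least $N/4$, whereas (1) would give $\tilde{\mathcal O}(\sqrt N)$. The term $\varepsilon^2$ cannot be dropped outside the small-error regime.

**Small subnetworks.** The condition $m\ge k$ alone gives no bound. Take $p=3$, $m=k=1$, $A=(1,\tau,\tau)^\top$, and $B=A+(0,\frac12,-\frac12)^\top$ with $\tau>0$. Then $\kappa=1$, $V=1$, and alignment holds with $\gamma=1$. With probability $2/3$ we have $\tilde V=(1\pm\frac1{2\tau})^2$, which is unbounded as $\tau\to0$.

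## 6 Conclusion and Limitations

The random subnetwork guarantee follows from a rank-one inequality for the spectral deficit, a scalar recursion, and a variance computation. The resulting bound has explicit constants, holds in trace norm, and allows rank-deficient Jacobians.

**Limitations.** Matrix Chernoff bounds give better constants than Lemma 2, and they also control the largest eigenvalue. Like the original result, Theorem 1 is informative only when the rank $k$ is well below $p$. It also concerns the pseudoinverse covariance $V$. The damped covariance $B^\top(AA^\top+\lambda I)^{-1}B$ used in practice contains the term $\lambda^{-1}B^\top(I-P)B$, which neither theorem addresses.

## Appendix A: Proofs for Section 4

**Lemma 1, Restated.** *If $\|w\|\le1$ and $M=D_s(G)-D_{s-1}(G)$, then $\Phi_s(G+ww^\top)\le\Phi_s(G)-\frac12w^\top Mw$.*

*Proof.* Write $D=D_s(G)$. The matrix $M$ is $D$ with its eigenvalues capped at one, so $0\preceq M\preceq D$ and $M\preceq I$.

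Let $Q$ be the orthogonal projection onto the span of the eigenvectors of $G+ww^\top$ with eigenvalue below $s$. Split $w=y+z$ with $z=Qw$. Since $Qy=0$ and $\|y\|\le1$, we have $Q\preceq I-yy^\top$. Also $sI-G\preceq D$. Therefore
$$
\begin{aligned}
\Phi_s(G+ww^\top)&=\operatorname{tr}\big(Q(sI-G)\big)-\|z\|^2\\
&\le\operatorname{tr}(QD)-\|z\|^2\\
&\le\operatorname{tr}D-y^\top Dy-\|z\|^2 .
\end{aligned}
$$
Finally, $y^\top Dy+\|z\|^2\ge y^\top My+z^\top Mz\ge\frac12w^\top Mw$. ∎

**Lemma 2, Restated.** *If $r=m/(16p\mu)\ge1/7$, then $\Pr[\lambda_{\min}(\tilde U^\top\tilde U)\le m/(16p)]\le ke^{-r}$.*

*Proof.* We use the notation of Section 3.2. Fix $0\le j<m$ and $s\le1/(2\mu)$, and condition on the first $j$ draws. The next vector $w$ is uniform among the remaining $p-j$, so $\mathbb E\,ww^\top=(I/\mu-G_j)/(p-j)$.

The matrix $M=D_s(G_j)-D_{s-1}(G_j)\succeq0$ shares the eigenvectors of $G_j$, and it vanishes on those with eigenvalue above $1/(2\mu)$. Hence
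$$\tfrac12\,\mathbb E\,w^\top Mw=\frac{\operatorname{tr}\big(M(I/\mu-G_j)\big)}{2(p-j)}\ge\frac{\operatorname{tr}M}{4p\mu}=q\big(\Phi_s(G_j)-\Phi_{s-1}(G_j)\big).$$
Applying Lemma 1 and averaging over the first $j$ draws proves (3).

We have $f_0(s)=ks_+\le ke^{s-1}$ and $1-q+q/e\le e^{-q/2}$. Induction on $j$ in (3) gives
$$f_j(s)\le ke^{s-1-qj/2}\qquad\text{for all }j\le m\text{ and }s\le1/(2\mu).$$
Take $s=r+1$, which is allowed because $r+1\le8r\le1/(2\mu)$. Since $qm/2=2r$, Markov's inequality yields
$$\Pr[\lambda_{\min}(G_m)\le r]\le\Pr[\Phi_{r+1}(G_m)\ge1]\le ke^{-r}.$$
The claim follows from $\tilde U^\top\tilde U=\mu G_m$. ∎

**Theorem 1, Restated.** *If $m\ge16p\mu\log(2k/\delta)$, then $|\operatorname{tr}(V-\tilde V)|\le\|V-\tilde V\|_*\le(2\varepsilon+\varepsilon^2)\operatorname{tr}V$ with probability at least $1-\delta$.*

*Proof.* Put $X=A^+B=W^+U^\top B$ and $\tilde X=\tilde A^+\tilde B$. The identity $(AA^\top)^+=(A^+)^\top A^+$, valid for every matrix, gives $V=X^\top X$ and $\tilde V=\tilde X^\top\tilde X$.

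Let $R=(I-P)B$ have rows $\rho_i^\top$, and put $Z_i=u_i\rho_i^\top$. These matrices sum to $U^\top R=0$, so $\sum_{i\ne j}\langle Z_i,Z_j\rangle=-\sum_i\|Z_i\|_{\rm F}^2$. Expanding the squared norm of $\tilde U^\top\tilde R=\sum_{i\in S}Z_i$ gives
$$\mathbb E\|\tilde U^\top\tilde R\|_{\rm F}^2=\Big(\frac mp-\frac{m(m-1)}{p(p-1)}\Big)\sum_i\|u_i\|^2\|\rho_i\|^2\le\frac{m\mu}p\|R\|_{\rm F}^2 .$$
Apply Markov's inequality to this quantity, and Lemma 2 with $r\ge\log(2k/\delta)>1/7$. Each of the following bounds then fails with probability at most $\delta/2$:
$$\|\tilde U^\top\tilde R\|_{\rm F}^2\le\frac{2m\mu}{p\delta}\|R\|_{\rm F}^2,\qquad \tilde U^\top\tilde U\succeq\frac m{16p}I .$$

Suppose both hold. Then $\tilde U$ has full column rank and $W$ has full row rank, so $\tilde A^+=W^+(\tilde U^\top\tilde U)^{-1}\tilde U^\top$. Since $\tilde B=\tilde UU^\top B+\tilde R$,
$$E:=\tilde X-X=W^+(\tilde U^\top\tilde U)^{-1}\tilde U^\top\tilde R .$$
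Alignment gives $\sqrt\gamma\,\|R\|_{\rm F}\le\|PB\|_{\rm F}=\|AX\|_{\rm F}\le\sigma_1\|X\|_{\rm F}$. Using $16\sqrt2<23$,
$$\|E\|_{\rm F}\le\frac1{\sigma_k}\cdot\frac{16p}m\cdot\sqrt{\frac{2m\mu}{p\delta}}\cdot\frac{\sigma_1}{\sqrt\gamma}\,\|X\|_{\rm F}\le\varepsilon\|X\|_{\rm F}.$$
Finally, $\tilde V-V=X^\top E+E^\top X+E^\top E$. The Cauchy–Schwarz bound $\|Y^\top Z\|_*\le\|Y\|_{\rm F}\|Z\|_{\rm F}$ and the identity $\operatorname{tr}V=\|X\|_{\rm F}^2$ complete the proof. ∎

*Proof of Corollary 1.* Since $\kappa,\Gamma\ge1$, the hypothesis gives
$$m\ge\frac{529\,p\mu\log(2ek)}{\delta}\ge16p\mu\log(2k/\delta),$$
so Theorem 1 applies. Moreover $\varepsilon\le23\eta\le1$, and hence $2\varepsilon+\varepsilon^2\le69\eta$. ∎

## Appendix B: Proof of Proposition 1

Let $a,b\in\mathbb R^{2N}$ be the indicator vectors of the first and last $N$ coordinates, and let $e_1,e_2$ be the first two standard basis vectors. Set
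$$A=[\,a\ \ \kappa b\,],\qquad B=a+\kappa b+c(e_1-e_2),\qquad c=\sqrt{\frac{(1+\kappa^2)N}{2\gamma}} .$$
The matrix $A$ has condition number $\kappa$ and coherence $1/N$. The vector $e_1-e_2$ is orthogonal to its range, so alignment holds with equality. Also $A^+B=(1,1)^\top$, which gives $V=2$.

The event $\{1\in S,\ 2\notin S\}$ has probability $N/(2(2N-1))>1/4$. On this event, $S$ contains $\ell$ of the first $N$ coordinates for some $1\le\ell\le N-1$, and so it also contains at least one of the last $N$. Thus $\tilde A^+\tilde B=(1+c/\ell,\ 1)^\top$. Since $c/\ell\ge c/N\ge h$,
$$\tilde V-V\ge2h+h^2=\big(h+\tfrac12h^2\big)V. \qquad ∎$$
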